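\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\hobs}{h^{\mathrm{obs}}}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{Step #1.}}
\allowdisplaybreaks

\begin{document}

\title{Minimax exponents under Gaussian-smoothed optimal transport\\ for mixtures beyond the Poisson}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study estimation of a mixing distribution under the Gaussian-smoothed optimal transport (GOT) distance. The kernel is any discrete exponential family with positive weights, and its parameter lies in a known interval $[0,\theta_*]$ strictly inside the radius of convergence. We characterize the families that admit a polynomial rate, and those that admit a nearly root-$n$ rate. When the radius is infinite, we find the minimax exponent explicitly. When it is finite, an example shows that the order of magnitude of the weights does not determine the exponent. Every exponent in $[0,1/2]$ occurs, and the rate can be arbitrarily slow. In all these families, the nonparametric maximum likelihood estimator is minimax up to a factor $O(\sqrt{\log n})$.
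\end{abstract}

\section{Introduction and main results}

In nonparametric mixtures of count distributions, the worst-case Wasserstein error in estimating the mixing distribution decays at best logarithmically \citep{Han23,Miao24}. Smoothing the loss with a Gaussian kernel can make the rate polynomial, and for Poisson mixtures it makes the rate nearly parametric. This paper asks how much of that gain survives beyond the Poisson.

Suppose that $X_1,\ldots,X_n$ are independent, with probability mass function (PMF)
\begin{equation}\label{eq:model}
h_Q(x)=\int_0^{\theta_*}f(x;\theta)\dd Q(\theta),\qquad f(x;\theta)=g(\theta)w(x)\theta^x,\qquad x=0,1,2,\ldots.
\end{equation}
The weights $w(x)$ are known and strictly positive, the series $1/g(\theta)=\sum_x w(x)\theta^x$ has radius of convergence $\theta_c\in(0,\infty]$, and $\theta_*\in(0,\theta_c)$ is known. The target is the distribution $Q$ on $[0,\theta_*]$. For a fixed $\sigma>0$, the loss is the GOT distance of \citet{Goldfeld20},
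\[
W_1^\sigma(Q,Q')=W_1\big(Q*\mathcal N(0,\sigma^2),\,Q'*\mathcal N(0,\sigma^2)\big),
\]
where $W_1$ is the Wasserstein-1 distance.

\citet[Theorem 3.1]{Han23} showed that the nonparametric maximum likelihood estimator (NPMLE) satisfies
\begin{equation}\label{eq:poly}
\sup_Q\E W_1^\sigma(Q,\hat Q)\le Cn^{-c}\qquad\text{for some }c>0,
\end{equation}
provided that $1/w(x)$ grows at most exponentially or $\log(1/w(x))\asymp x\log x$. Their exponents are below $1/10$ for the Poisson and below $1/6$ for the negative binomial, and their Remark 3.2 leaves lower bounds open. For the Poisson, the bound was improved to $n^{-1/4+o(1)}$ by \citet{Teh23} and to $n^{-1/2+o(1)}$ by \citet{Lim24}. For general weights, \citet[Theorem 3.2]{Lim24} state \eqref{eq:poly} for a class of minimum-distance estimators, with $c$ unspecified. Their statement has no growth condition on $w$, although its proof uses the two cases just mentioned.

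To see how far \eqref{eq:poly} can be improved, define the minimax risk and its exponent,
\[
R_n=\inf_{\hat Q}\sup_Q\E W_1^\sigma(Q,\hat Q),\qquad c_*=\liminf_{n\to\infty}\frac{\log(1/R_n)}{\log n}.
\]
Thus $c_*$ is the supremum of the exponents that any estimator can achieve in \eqref{eq:poly}. Put $p_x=f(x;\theta_*)$ and
\[
v_x=\max_{1\le j\le x}\frac{p_{x-j}}{\sqrt{j!}},\qquad
\beta=\liminf_{x\to\infty}\frac{\log v_x}{\log p_x},\qquad
r_n=\sup_{x\ge1}\,v_x\min\big\{1,(np_x)^{-1/2}\big\}.
\]
Informally, the data determine $h_Q(x)/p_x$ to within $\min\{1,(np_x)^{-1/2}\}$, and $v_x$ measures the influence of that ratio on the smoothed mixing distribution. Our main result requires no regularity of the weights.

\begin{theorem}\label{thm:main}
Under model \eqref{eq:model}, the following hold for every fixed $\sigma>0$.
\begin{enumerate}
\item[(i)] $\min\{\beta,1/2\}\le c_*\le 1/2$, and $c_*$ does not depend on $\sigma$.
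\item[(ii)] $c_*>0$ if and only if $\beta>0$.
\item[(iii)] $c_*=1/2$ if and only if $\beta\ge1/2$. If $\beta>1/2$, then $R_n\asymp n^{-1/2}$.
\item[(iv)] If $\theta_c=\infty$, then $R_n=n^{o(1)}r_n$ and $c_*=\min\{\beta,1/2\}$.
\end{enumerate}
\end{theorem}

The Poisson has $\beta=1/2$, so the nearly root-$n$ theorem of \citet{Lim24} lies exactly on the boundary of what is possible. For the Conway--Maxwell--Poisson weights $w(x)=(x!)^{-\nu}$, the minimax rate is $n^{-1/2}$ when $0\le\nu<1$, but only $n^{-1/(2\nu)+o(1)}$ when $\nu>1$. For $w(x)=e^{-x^2}$, a finer result (Theorem \ref{thm:sharp}) gives
\begin{equation}\label{eq:counter}
R_n=\exp\Big\{-\Big(\frac14+o(1)\Big)\sqrt{\log n}\,\log\log n\Big\}.
\end{equation}
Hence \citet[Theorem 3.2]{Lim24} needs an additional hypothesis. By part (ii) and Theorem \ref{thm:mde}, the necessary and sufficient one is $\beta>0$.

We do not refine the $n^{o(1)}$ factor for the Poisson itself. Nor do we compute $c_*$ when $\theta_c<\infty$ and $0<\beta<1/2$. Theorem \ref{thm:example} shows that, in this remaining case, no formula based only on the order of magnitude of $w(x)$ can exist.

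Several of our tools are borrowed. The series inversion behind the upper bounds is in the spirit of \citet{Zhang95}, and the Hermite bounds for smoothed Lipschitz functions follow \citet{Han23} and \citet{Lim24}. The reduction to a modulus of continuity follows \citet{Donoho91}; see also \citet{Polyanskiy19}. Perturbations that leave the first cells of $h_Q$ unchanged appear in \citet{Roueff05}. Lemma \ref{lem:moments} is related to the moment comparisons of \citet{Wu20} and to the inequalities with exponent $1-o(1)$ of \citet{Jung26}. What we add is a cell-by-cell lower bound that matches the inversion bound. We know of no earlier GOT lower bound for model \eqref{eq:model} beyond the parametric one.

\paragraph{Notation.}
We write $\cP(I)$ for the probability measures on $I$ and $\delta_u$ for the point mass at $u$. The constant $C$ may change between occurrences. It may depend on $w$, $\theta_*$, $\sigma$, the constants in Assumption \ref{ass:d}, and any subscript it carries, but never on $n$ or on a mixing distribution. The same convention applies to $O(\cdot)$, $o(\cdot)$ and $\asymp$.

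\section{Models and methods}

For most named families, the relevant feature of the weights is the index
\begin{equation}\label{eq:nu}
\nu=\limsup_{x\to\infty}\frac{\log\{w(x-1)/w(x)\}}{\log x}\in[0,\infty].
\end{equation}
It equals $0$ for the negative binomial and $1$ for the Poisson, and it agrees with the parameter $\nu$ of the Conway--Maxwell--Poisson family. We call $w$ \emph{log-concave} if $w(x-1)/w(x)$ is nondecreasing.

Every infinitely divisible family of the form \eqref{eq:model} has $\nu\le1$. Indeed, $(p_x)$ is then compound Poisson \citep[Chapter XII]{Feller68}, so $xp_x=\sum_{j=1}^xj\lambda_jp_{x-j}$ with $\lambda_j\ge0$. In particular $xp_x\ge\lambda_1p_{x-1}$, where $\lambda_1=p_1/p_0>0$.

Let $\hobs$ be the empirical PMF. Given a discrepancy $d$ between PMFs, a minimum-distance estimator is any
\[
\hat Q_d\in\operatorname*{argmin}_{Q'\in\cP([0,\theta_*])}d(\hobs\Vert h_{Q'}),
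\]
where we assume that the minimum is attained. We denote its worst-case risk by
\[
R_n(d)=\sup_Q\E W_1^\sigma(Q,\hat Q_d).
\]
Write $H^2(h,h')=\frac12\sum_x(\sqrt{h(x)}-\sqrt{h'(x)})^2$ and $\chi^2(h\Vert h')=\sum_x(h(x)-h'(x))^2/h'(x)$, with $0/0=0$.

\begin{assumption}\label{ass:d}
For some $\gamma,\gamma'>0$ and all PMFs $h,h'$,
\[
\gamma H^2(h,h')\le d(h\Vert h')\le\gamma'\chi^2(h\Vert h').
\]
\end{assumption}

This is the weaker of the two divergence comparisons assumed in \citet{Lim24}, who use it only for the Poisson. It covers the squared Hellinger, chi-square and Kullback--Leibler divergences, since $2H^2\le\mathrm{KL}\le\chi^2$. The last choice gives the NPMLE, which exists by weak compactness of $\cP([0,\theta_*])$.

\section{Theory}

We first show that the minimax exponent is also the exponent of every minimum-distance estimator. Define the effective number of cells by
\[
K_n=\min\Big\{K\ge1:\ \sum_{x>K}\sqrt{p_x}\le n^{-1/2}\Big\}.
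\]

\begin{theorem}\label{thm:mde}
Under model \eqref{eq:model} and Assumption \ref{ass:d},
\[
R_n\le R_n(d)\le C\sqrt{K_n}\,R_n,\qquad\text{and}\qquad K_n=O(\log n).
\]
\end{theorem}

For regular weights, Theorem \ref{thm:main} takes a simple form.

\begin{corollary}\label{cor:nu}
Under model \eqref{eq:model}, with $\nu$ as in \eqref{eq:nu},
\[
c_*\ge\frac1{2\max\{1,\nu\}},
\]
and equality holds if $w$ is log-concave. If $\nu<1$, then $R_n\asymp n^{-1/2}$.
\end{corollary}

So the NPMLE converges at rate $n^{-1/2+o(1)}$ in every infinitely divisible family. For the negative binomial, its risk is $O(\sqrt{\log n/n})$ for every $\theta_*<1$.

Without regularity, increasing some weights can make estimation harder. Fix $a\in[0,1/2]$, keep the Poisson weights $1/x!$ at odd $x$, and raise them to $(x!)^{-a}$ at even $x$. Then $w(x-j)/\sqrt{j!}\le2^x(x!)^{-a}$, and the choices $j=1,2$ show that $v_x=e^{O(x)}(x!)^{-a}$. Hence $\beta=a$, and Theorem \ref{thm:main} gives $c_*=a$.

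For tails lighter than the Poisson, we can also identify how the risk depends on $\theta_*$ and $\sigma$.

\begin{theorem}\label{thm:sharp}
Assume model \eqref{eq:model} with $x\,w(x)/w(x-1)\to0$, and let
\[
k_n=\min\{k\ge1:\ np_k\le16^k\}.
\]
Then
\[
R_n=\Big(\frac{\theta_*}{4\sigma}+o(1)\Big)^{k_n}\frac1{\sqrt{k_n!}}.
\]
Under Assumption \ref{ass:d}, the same formula holds for $R_n(d)$.
\end{theorem}

For $w(x)=(x!)^{-\nu}$ with $\nu>1$, the definition of $k_n$ gives $(k_n!)^\nu=n(\theta_*/16)^{k_n}e^{o(k_n)}$ and $k_n\sim\log n/(\nu\log\log n)$. Therefore
\[
R_n=n^{-\frac1{2\nu}+\frac{\kappa+o(1)}{\log\log n}},\qquad
\kappa=\frac1\nu\log\frac{\theta_*}{4\sigma}+\frac1{2\nu^2}\log\frac{16}{\theta_*}.
\]
For $w(x)=e^{-x^2}$ we have $k_n\sim\sqrt{\log n}$, which gives \eqref{eq:counter}. By letting $w$ decay fast enough, we can make $k_n$ grow as slowly as we please. Since $R_n\ge k_n^{-k_n}$ for large $n$, the minimax risk can tend to zero more slowly than any prescribed sequence.

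Our last result shows that $\theta_c=\infty$ cannot be dropped from Theorem \ref{thm:main}(iv).

\begin{theorem}\label{thm:example}
Let $\theta_*=1$. There are positive weights $w\le w'\le2w$, with $1<\theta_c<\infty$, whose minimax exponents satisfy
\[
c_*(w')<\frac1{505}<\frac1{502}\le c_*(w).
\]
In particular, two families with the same $\beta$ can have different exponents.
\end{theorem}

\section{Proofs}

Replacing $\theta$ by $u=\theta/\theta_*$ leaves $(p_x)$ unchanged, replaces $\sigma$ by $\sigma/\theta_*$, and divides all risks by $\theta_*$. We therefore take $\theta_*=1$. Then
\[
f(x;u)=\frac{p_xu^x}{A(u)},\qquad A(u)=\sum_{x\ge0}p_xu^x\in[p_0,1]\quad\text{for }u\in[0,1],
\]
so that $h_Q(x)\le p_x/p_0$. Since $p_x\le A(z)z^{-x}$ and $\sup_jz^j/\sqrt{j!}<\infty$,
\begin{equation}\label{eq:decay}
p_x+v_x\le C_zz^{-x}\qquad\text{for every }z\in(1,\theta_c).
\end{equation}
In particular $K_n=O(\log n)$, and $K_n=o(\log n)$ if $\theta_c=\infty$.

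For a signed measure $\tau$ on $[0,1]$, write $\tau_j=\int u^j\dd\tau$ and $\hat\tau(t)=\int e^{\ii tu}\dd\tau$, and let $\|\tau\|$ be the mass of $|\tau|$. The letter $\Delta$ always denotes a difference $Q-Q'$ of two members of $\cP([0,1])$, so $|\Delta_j|\le1$. Let $\ell_\sigma$ be the convolution of $\ell$ with the $\mathcal N(0,\sigma^2)$ density $\varphi_\sigma$. By Kantorovich duality,
\[
W(\Delta):=W_1^\sigma(Q,Q')=\sup_{\ell\ 1\text{-Lipschitz}}\int\ell_\sigma\dd\Delta\le1.
\]
With $h_\Delta=h_Q-h_{Q'}$, define
\[
D(\Delta)=\sup_{j\ge1}\frac{|\Delta_j|}{\sqrt{j!}},\qquad
\Lambda=\Lambda(\Delta)=1+\Big(n\sum_{x\ge0}\frac{h_\Delta(x)^2}{p_x}\Big)^{1/2}.
\]
Finally, let $\mathrm d\mu=A^{-1}\dd\Delta$. Then $h_\Delta(x)=p_x\mu_x$, and
\begin{equation}\label{eq:mu}
\|\mu\|\le\frac2{p_0},\qquad
|\mu_x|\le C\Lambda\min\big\{1,(np_x)^{-1/2}\big\},\qquad
\Delta_j=\sum_{x\ge j}p_{x-j}\mu_x.
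\end{equation}

\subsection{Proofs of main results}

\begin{proof}[Proof of Theorem \ref{thm:mde}]
We bound the Hellinger error of the fitted mixture, as in \citet{Jana22}, and then apply Lemma \ref{lem:two}. Let $\Delta=\hat Q_d-Q$. Both mixtures are bounded by $p_x/p_0$, so
\[
\sum_x\frac{h_\Delta(x)^2}{p_x}\le\frac8{p_0}H^2(h_{\hat Q_d},h_Q).
\]
The triangle inequality, the definition of $\hat Q_d$ and Assumption \ref{ass:d} bound the right side by $C\chi^2(\hobs\Vert h_Q)$. Split this divergence at $K_n$. For the first part use $\operatorname{Var}\hobs(x)\le h_Q(x)/n$. For the second, use subadditivity of the square root and $\E|\hobs(x)-h_Q(x)|\le2h_Q(x)$. This gives
\[
\E\sqrt{\chi^2(\hobs\Vert h_Q)}\le\sqrt{\frac{K_n+1}n}+2\sum_{x>K_n}\sqrt{h_Q(x)}\le C\sqrt{\frac{K_n}n}.
\]
Hence
\begin{equation}\label{eq:Lambda}
\sup_Q\E\Lambda(\hat Q_d-Q)\le C\sqrt{K_n},
\end{equation}
and Lemma \ref{lem:two}(a) yields $R_n(d)\le C\sqrt{K_n}R_n$.
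\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Lemma \ref{lem:two}(a), applied to $\Delta=\delta_1-\delta_0$, gives
\begin{equation}\label{eq:param}
R_n\ge C^{-1}n^{-1/2},
\end{equation}
so $c_*\le1/2$. By Lemma \ref{lem:moments}(b), any two smoothing levels satisfy $W_1^{\sigma'}\le C_{\epsilon,\sigma'}(W_1^\sigma)^{1-\epsilon}$ on $\cP([0,1])$, for every $\epsilon\in(0,1)$. Apply this to the NPMLE. Jensen's inequality and Theorem \ref{thm:mde} then show that $c_*$ does not depend on $\sigma$.

\step{1} We prove the upper bounds on the risk. Fix $\epsilon\in(0,1/2)$. For $1\le j\le x$ we have $p_{x-j}/\sqrt{j!}\le v_x^{1-\epsilon}(j!)^{-\epsilon/2}$. Lemma \ref{lem:moments}(a) and \eqref{eq:mu} therefore give
\begin{equation}\label{eq:inversion}
W(\Delta)\le\sum_{x\ge1}|\mu_x|\sum_{j=1}^x\frac{\sigma^{1-j}p_{x-j}}{\sqrt{j!}}
\le C_\epsilon\sum_{x\ge1}v_x^{1-\epsilon}|\mu_x|.
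\end{equation}
Moreover $v_x^{1-\epsilon}|\mu_x|\le C\Lambda v_x^\epsilon r_n^{1-2\epsilon}$, and $\sum_xv_x^\epsilon<\infty$ by \eqref{eq:decay}. Using \eqref{eq:Lambda} for the NPMLE, we get $R_n\le C_\epsilon\sqrt{K_n}\,r_n^{1-2\epsilon}$. Since $r_n\ge p_0n^{-1/2}$ and $\epsilon$ is arbitrary,
\begin{equation}\label{eq:upper}
R_n\le n^{o(1)}r_n.
\end{equation}
If $0\le b<\min\{\beta,1/2\}$, then $v_x\le C_bp_x^b$ and $\min\{1,(np_x)^{-1/2}\}\le(np_x)^{-b}$. Thus $r_n\le C_bn^{-b}$, which completes the proof of (i).

Now let $\beta>1/2$. Choose $\epsilon$ with $(1-\epsilon)\beta>1/2$ and set $\omega_x=v_x^{1-\epsilon}/p_x$. By \eqref{eq:decay}, $\sum_{x\ge1}\omega_x\sqrt{p_x}<\infty$. Let $\tilde Q$ minimize the weakly continuous function
\[
Q'\mapsto\sum_{x\ge1}\omega_x|\hobs(x)-h_{Q'}(x)|
\]
over $\cP([0,1])$. (\citet{Balabdaoui25} use a similar weighted projection to estimate $h_Q$.) By \eqref{eq:inversion} and the triangle inequality,
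\[
\E W(\tilde Q-Q)\le C\sum_{x\ge1}\omega_x\E|\hobs(x)-h_Q(x)|\le Cn^{-1/2}\sum_{x\ge1}\omega_x\sqrt{p_x}.
\]
Together with \eqref{eq:param}, this proves $R_n\asymp n^{-1/2}$.

\step{2} We show that, uniformly over integers $K\ge K_n$ and $1\le x\le K$,
\begin{equation}\label{eq:cell}
R_n\ge n^{-o(1)}\alpha v_x,\qquad\text{where}\quad
\alpha=\min\Big\{\Big(\frac x{2eK}\Big)^{2x},\ (np_x)^{-1/2}\Big\}.
\end{equation}
On the polynomials of degree at most $2K$, with the supremum norm on $[0,1]$, consider the functional that returns $\alpha$ times the coefficient of $u^x$. It has norm at most one by Lemma \ref{lem:coef}(a). The Hahn--Banach and Riesz theorems provide a signed measure $\tau$ with
\[
\|\tau\|\le1,\qquad\tau_x=\alpha,\qquad\tau_y=0\quad\text{for }y\le2K,\ y\ne x.
\]
The definition of $K_n$ gives $\sum_{y>K}p_y\le1/n$, so $\sum_yp_y\tau_y^2\le2/n$. The measure $\Delta^\tau$ of Lemma \ref{lem:two}(b) therefore satisfies $W(\Delta^\tau)\le CR_n$. For $1\le j\le x$,
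\[
\Delta^\tau_j=\alpha p_{x-j}+\sum_{y>2K-j}p_y\tau_{y+j}\ge\alpha p_{x-j}-\frac1n.
\]
Divide by $\sqrt{j!}$, maximize over $j$, and apply Lemma \ref{lem:moments}(b):
\[
\alpha v_x\le D(\Delta^\tau)+1/n\le C_\epsilon R_n^{1-\epsilon}+1/n.
\]
By \eqref{eq:param}, the right side is at most $C_\epsilon n^{\epsilon/2}R_n$. This proves \eqref{eq:cell}.

\step{3} We prove (iv). Let $\theta_c=\infty$, fix $\eta>0$, and take $K=\lfloor\eta\log n\rfloor$. For large $n$, \eqref{eq:decay} gives $K\ge K_n$ and $v_x\le1/n<r_n$ for all $x>K$. So the supremum defining $r_n$ is attained at some $x\le K$. For this $x$,
\[
\Big(\frac x{2eK}\Big)^{2x}\ge(2e)^{-2K}\ge n^{-4\eta}.
\]
Hence \eqref{eq:cell} gives $R_n\ge n^{-4\eta-o(1)}r_n$. Since $\eta$ is arbitrary, \eqref{eq:upper} shows that $R_n=n^{o(1)}r_n$. At the sample sizes $n=\lfloor1/p_x\rfloor$ we have $r_n\ge v_x$. Thus $c_*\le\beta$, and (iv) follows from (i).

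\step{4} It remains to prove necessity in (ii) and (iii), for arbitrary $\theta_c$. By \eqref{eq:decay}, there is a constant $B$ such that $x\le B\log(1/v_x)$ and $K_n\le B\log n$ for all large $x$ and $n$.

Suppose that $\beta<b<1/2$. Then $v_x\ge p_x^b$ for infinitely many $x$. For such an $x$, put $a=\log(1/p_x)$, so that $x\le Bba$ once $x$ is large. Fix $\lambda\ge1$ and take
\[
n=\lfloor e^{\lambda a}\rfloor,\qquad K=\lfloor B\lambda a\rfloor\ge\max\{K_n,x\}.
\]
The function $y\mapsto(2eB\lambda a/y)^{2y}$ increases on $(0,2B\lambda a]$, so
\[
(2eK/x)^{2x}\le(2e\lambda/b)^{2Bba}.
\]
Also $np_x\le e^{(\lambda-1)a}$ and $v_x\ge e^{-ba}$. Letting $x\to\infty$ in \eqref{eq:cell}, we obtain
\[
c_*\le\frac1\lambda\Big[b+\max\Big\{2Bb\log\frac{2e\lambda}b,\ \frac{\lambda-1}2\Big\}\Big].
\]
For large $\lambda$ the right side equals $1/2-(1/2-b)/\lambda<1/2$, which proves (iii). If $\beta=0$, take $\lambda=1$ and let $b\downarrow0$ to get $c_*=0$. This proves (ii).
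\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:nu}]
For the inequality we may assume $\nu<\infty$. Take $\nu<\nu_1<\nu_2$ and put $z=x^{\nu_1/\nu_2}=o(x)$. For $1\le j\le x$, the definition of $\nu$ and the bound $z^j\le j!\,e^z$ give
\[
p_{x-j}\le C_{\nu_1}x^{\nu_1j}p_x\le C_{\nu_1}(j!\,e^z)^{\nu_2}p_x.
\]
With $b=\min\{1,1/(2\nu_2)\}$, it follows that
\[
\frac{p_{x-j}}{\sqrt{j!}}\le\Big(\frac{p_{x-j}}{(j!)^{\nu_2}}\Big)^b\le e^{o(x)}p_x^b
\]
uniformly in $j$. By \eqref{eq:decay}, $\beta\ge b$, and hence $\beta\ge\min\{1,1/(2\nu)\}$. Theorem \ref{thm:main} now gives the stated inequality, equality when $\nu\le1$, and the last assertion.

Suppose that $w$ is log-concave and $\nu>1$. The ratios $p_{y-1}/p_y$ increase to infinity, so $\theta_c=\infty$. For $0<\nu_0<\nu$, infinitely many $y$ satisfy $p_{y-1}/p_y\ge y^{\nu_0}$. For such $y$ and $x=\lceil y\log y\rceil$, monotonicity of the ratios gives
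\[
\log(1/p_x)\ge\nu_0(x-y)\log y=(\nu_0-o(1))\,x\log x.
\]
Since $v_x\ge p_0/\sqrt{x!}$, we get $\beta\le1/(2\nu_0)$. Let $\nu_0\uparrow\nu$ and apply Theorem \ref{thm:main}(iv).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
The hypothesis implies that, for every $\rho>0$,
\begin{equation}\label{eq:light}
(x+i)!\,p_{x+i}\le C_\rho\,\rho^i\,x!\,p_x\qquad\text{for all }x,i\ge0.
\end{equation}
In particular $p_x\le C/x!$, so $0\le A^{(i)}\le C$ on $[0,1]$, uniformly in $i$. Fix $\eta\in(0,1/2)$. Then \eqref{eq:light} also gives $\sqrt{p_{x+i}}\le C_\eta\eta^i\sqrt{p_x}$.

Write $k=k_n$. As all $p_x$ are positive, $k\to\infty$. For large $n$,
\[
np_k\le16^k\qquad\text{and}\qquad np_{k-1}>16^{k-1}.
\]
By \eqref{eq:light}, $\sum_{i>k}\sqrt{np_{k+i}}\le C4^k\sum_{i>k}k^{-i/2}\to0$. Hence $K_n\le2k$ for large $n$.

\step{1} For the upper bound, let $\ell$ be 1-Lipschitz and put $F=(\ell_\sigma-\ell_\sigma(0))A$. Then $\int\ell_\sigma\dd\Delta=\int F\dd\mu$. By Leibniz's rule and Lemma \ref{lem:moments}(a),
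\[
M_j:=\max_{[0,1]}\frac{|F^{(j)}|}{j!}\le C\sum_{i=0}^j\frac{\sigma^{i-j}}{i!\sqrt{(j-i)!}}\le\frac{Ce^{\sigma\sqrt j}}{\sigma^j\sqrt{j!}}.
\]
Let $T_k$ be the Chebyshev polynomial, let $z_1,\ldots,z_k$ be the zeros of $T_k(2u-1)$, and put $\pi_j(u)=\prod_{i=1}^j(u-z_i)$. Then $|\pi_k|\le2^{1-2k}$ on $[0,1]$. Newton's interpolation formula at these nodes expresses $F$ as a combination of $\pi_0,\ldots,\pi_{k-1}$ plus a remainder. The coefficient of $\pi_j$ is at most $M_j$ in absolute value, and the remainder is at most $M_k|\pi_k|$. Therefore
\[
\Big|\int F\dd\mu\Big|\le C4^{-k}M_k+\sum_{j<k}M_j\Big|\int\pi_j\dd\mu\Big|.
\]
The coefficient of $u^i$ in $\pi_j$ is at most $\binom ji$ in absolute value. By \eqref{eq:mu},
\[
\Big|\int\pi_j\dd\mu\Big|\le C\Lambda\sum_{i=0}^j\binom ji(np_i)^{-1/2}\le C_\eta\Lambda(1+\eta)^j(np_j)^{-1/2}.
\]
For $j<k$, \eqref{eq:light} with $\rho=\sigma^{-2}$ gives
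\[
\frac1{\sigma^j\sqrt{j!\,np_j}}\le\frac C{\sigma^{k-1}\sqrt{(k-1)!\,np_{k-1}}}\le\frac{C\sqrt k}{(4\sigma)^k\sqrt{k!}}.
\]
Combine these bounds, take the supremum over $\ell$, and use \eqref{eq:Lambda}. This yields
\begin{equation}\label{eq:sharpupper}
R_n\le R_n(d)\le\frac{C_\eta k^2e^{\sigma\sqrt k}(1+\eta)^k}{(4\sigma)^k\sqrt{k!}}.
\end{equation}

\step{2} For the lower bound, let $\xi_0<\cdots<\xi_k$ be the points of $[0,1]$ where $|T_k(2u-1)|=1$. Define $\tau$ through the divided difference
\[
\int\phi\dd\tau=2^{1-2k}\phi[\xi_0,\ldots,\xi_k].
\]
The atoms of $\tau$ and the values $T_k(2\xi_i-1)$ have the same alternating signs. Since $T_k(2u-1)$ has leading coefficient $2^{2k-1}$,
\[
\|\tau\|=\int T_k(2u-1)\dd\tau=1.
\]
For smooth real $\phi$, the divided difference equals $\phi^{(k)}(\xi)/k!$ at some $\xi\in[0,1]$. Hence $0\le\tau_y\le2^{1-2k}\binom yk$ for all $y$, and $\tau_k=2^{1-2k}$. Consequently,
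\[
\Big(n\sum_yp_y\tau_y^2\Big)^{1/2}\le\sum_{i\ge0}\sqrt{np_{k+i}}\,\tau_{k+i}
\le C_\eta\sum_{i\ge0}\binom{k+i}k\eta^i=C_\eta(1-\eta)^{-k-1}.
\]
With $\Delta=\Delta^\tau$, Lemma \ref{lem:two}(b) gives
\begin{equation}\label{eq:sharptwo}
R_n\ge C_\eta^{-1}(1-\eta)^kW(\Delta).
\end{equation}

\step{3} We bound $W(\Delta)$ from below through $\hat\Delta$. Put $b_j=2^{2k-1}\Delta_j$. Then $b_0=0$, and $b_j=(u^jA)[\xi_0,\ldots,\xi_k]$ for $j\ge1$. Nonnegativity of the $\tau_y$ and Leibniz's rule give
\[
b_k\ge p_0,\qquad0\le b_j\le C\sum_{i=0}^k\frac1{i!}\binom j{k-i}.
\]
Let $m=\lceil k^{3/4}\rceil$ and $t=z\sqrt k/\sigma$, where $z\in[1-\eta,1]$. A nonzero term in the last sum has $j=k-i+l$ with $l\ge0$, and then
\[
\binom j{k-i}\frac{t^j}{j!}\le\frac{t^k}{k!}\Big(\frac kt\Big)^i\frac{t^l}{l!}.
\]
If $|j-k|>m$, then $i+l>m$. Since $k/t+t\le C\sqrt k$, for large $k$ we obtain
\begin{equation}\label{eq:far}
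\sum_{|j-k|>m}b_j\frac{t^j}{j!}\le C\frac{t^k}{k!}\sum_{r>m}\frac{(k/t+t)^r}{r!}\le\frac{t^k}{k!}\big(Ck^{-1/4}\big)^m.
\end{equation}
The remaining terms of $2^{2k-1}\hat\Delta(t)$ can be written as
\[
\sum_{|j-k|\le m}b_j\frac{(\ii t)^j}{j!}=\frac{(\ii t)^k}{k!}z^{-m}P(z),
\]
where $P$ is a polynomial of degree at most $2m$ whose coefficient of $z^m$ is $b_k$. By Lemma \ref{lem:coef}(b), some $z\in[1-\eta,1]$ has $|P(z)|\ge p_0C_\eta^{-m}$. At this $z$ the terms in \eqref{eq:far} are negligible, so $|\hat\Delta(t)|\ge e^{-o(k)}4^{-k}t^k/k!$. Lemma \ref{lem:moments}(a) and Stirling's formula give
\[
W(\Delta)\ge t^{-1}e^{-k/2}|\hat\Delta(t)|\ge\frac{e^{-o(k)}(1-\eta)^k}{(4\sigma)^k\sqrt{k!}}.
\]
Combine this with \eqref{eq:sharpupper} and \eqref{eq:sharptwo}, and let $\eta\downarrow0$. Undoing the rescaling replaces $\sigma$ by $\sigma/\theta_*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:example}]
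We build blocks of weights whose contributions to the moments of $Q$ nearly cancel. Doubling one weight in each block destroys the cancellation.

\step{1} Let $N$ range over $\{20\cdot i!:i\ge1\}$. Put $P_N(u)=(1-3u+u^2)^N$, and write $P_N=E_N+O_N$ for its even and odd parts. Note that $|P_N|\le1$ on $[0,1]$. The coefficient of $u^y$ in $P_N$ is $(-1)^ya_{N,y}$, where the positive integers $a_{N,0},\ldots,a_{N,2N}$ satisfy
\[
a_{N,y}=a_{N,2N-y},\qquad a_{N,y}\ge3^y\binom Ny,\qquad\sum_ya_{N,y}=5^N.
\]
Define
\[
G(u)=\sum_xq_xu^x=e^u+\sum_Ne^{-1000N}e^{Nu},\qquad B_N=e^{-2N}E_N,
\]
and define $w$ by
\[
\sum_xw(x)u^x=G(u)+\sum_NB_N(u).
\]
The series $G$ converges for $|u|<1000$. The radius $\theta_c$ is the positive root of $1+3u+u^2=e^2$, which exceeds one. Obtain $w'$ from $w$ by doubling the weight at each of the even integers $N/10$.

\step{2} For the family $w$, we show that every $\Delta$ satisfies
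\begin{equation}\label{eq:goal}
D(\Delta)\le\Lambda\,n^{-1/502+o(1)}.
\end{equation}
Lemma \ref{lem:moments}(b) and \eqref{eq:Lambda} then give $c_*(w)\ge1/502$.

Let $J=\lceil\log n/\log\log n\rceil$. For $j>J$ we have $|\Delta_j|/\sqrt{j!}\le n^{-1/2+o(1)}$. For $j\le J$, write
\[
\frac{\Delta_j}{\sqrt{j!}}=\frac{g(1)}{\sqrt{j!}}\int u^j\Big(G+\sum_NB_N\Big)\dd\mu,
\]
and recall from \eqref{eq:mu} that $\|\mu\|\le C$ and $|\mu_x|\le C\Lambda(nw(x))^{-1/2}$.

Since $w(x)\ge q_x$ and $x!\,q_x$ is nondecreasing, the contribution of $G$ is at most
\[
\frac{C\Lambda}{\sqrt n}\sum_y\frac{q_y}{\sqrt{j!\,q_{y+j}}}\le\frac{C\Lambda}{\sqrt n}\sum_y\sqrt{2^{y+j}q_y}\le\Lambda\,n^{-1/2+o(1)}.
\]
The coefficients of $B_N$ sum to at most $(5/e^2)^N<1$. We treat the blocks in three ranges.

The blocks with $N\ge(\log n)/10$ contribute at most $Cn^{-0.03}$ in total.

Next let $N\le(\log n)/1004$. For $y\le2N$, we have $N^y/y!\ge1/2$, and $N/(y+s)\ge1/(3s)$ for $s\ge1$. Hence
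\[
w(y+j)\ge e^{-1000N}\frac{N^{y+j}}{(y+j)!}\ge\frac{e^{-1000N}}{2\cdot3^jj!}.
\]
This block contributes at most $C\Lambda3^{J/2}e^{500N}n^{-1/2}\le\Lambda\,n^{-1/502+o(1)}$.

Finally let $(\log n)/1004<N<(\log n)/10$. Put $V=u^jE_N$ if $j$ is even and $V=-u^jO_N$ if $j$ is odd. In both cases $V$ is an even polynomial, and $|u^jE_N-V|\le1$ on $[0,1]$. By symmetry of the $a_{N,y}$, the absolute coefficients of $V$ in degrees above $2N$ sum to at most
\[
\sum_{y<J}a_{N,y}\le\inf_{0<z<1}z^{-J}(1+3z+z^2)^N=n^{o(1)}.
\]
For even $s\le2N$ we have $w(s)\ge e^{-2N}$, so $|\mu_s|\le C\Lambda n^{-0.4}$. This block therefore contributes at most
\[
e^{-2N}n^{o(1)}+C\Lambda n^{-0.4}\le\Lambda\,n^{-1/502+o(1)}.
\]
The last two ranges contain at most $\log n$ blocks, and \eqref{eq:goal} follows.

\step{3} We turn to $w'$. Fix $N=20\cdot i!$ with $i$ large, and put
\[
y=N/10,\qquad x=y+1,\qquad s_0=\lceil1000N/\log i\rceil=o(N).
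\]
We claim that
\begin{equation}\label{eq:split}
\sum_sw'(s)u^s=w(y)u^y+B_N(u)+L(u)+U(u),
\end{equation}
where $L$ is a polynomial of degree less than $s_0$, and $U$ has nonnegative coefficients with $U(1)\le Ce^{-999N}$.

Indeed, the earlier blocks have degree at most $2N/i<s_0$. The part of $G$ formed by $e^u$ and the terms with index below $N$ is at most $2e^N$ at $u=i$. So its coefficients in degrees $s\ge s_0$ sum to at most $2e^Ni^{-s_0}\le2e^{-999N}$. The other terms of $G$ and all later blocks have total value $O(e^{-999N})$ at $u=1$. The doublings at positions other than $y$ occur below $s_0$ or above $2N$, so they change only $L$ and $U$, and they at most double $U(1)$. This proves \eqref{eq:split}.

Let $S=\{0,2,\ldots,2N\}\cup\{0,1,\ldots,s_0\}$. For large $i$, it does not contain the odd integer $x$. The $L^2[0,1]$ distance from $u^x$ to the span of $\{u^s:s\in S\}$ equals
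\[
\frac1{\sqrt{2x+1}}\prod_{s\in S}\frac{|x-s|}{x+s+1}
\]
\citep[Section 4.2]{Borwein95}. The product over the even $s$ is
\[
\frac{x!\,(2N-x)!!}{(2N+x+1)!!}\ge\frac{x!}{(2N+x+1)^{x+1}},
\]
and each of the $o(N)$ other factors in the product is at least $1/2$. The distance in the supremum norm is no smaller. By the Hahn--Banach and Riesz theorems, some $\tau$ with $\|\tau\|\le1$ has $\tau_s=0$ for all $s\in S$ and
\[
w(y)\tau_x\ge e^{-2N}\frac{(2.7N)^y}{y!}\cdot\frac{e^{-o(N)}x!}{(2.1N+2)^{x+1}}
=e^{-2N+o(N)}\Big(\frac97\Big)^{N/10}\ge e^{-1.975N}.
\]
Here we used $a_{N,y}\ge3^y(N-y)^y/y!$ and $\log(9/7)>1/4$.

Take $n=\lfloor e^{999N}\rfloor$. By \eqref{eq:split}, $\sum_sw'(s)\tau_s^2\le U(1)\le C/n$. Lemma \ref{lem:two}(b) for the family $w'$, with the test function $\ell(u)=u$, gives $|\Delta^\tau_1|\le CR_n$. Up to a fixed positive factor, $\Delta_1^\tau$ is the $\tau$-integral of $u$ times the series \eqref{eq:split}. Both $uL$ and $uO_N$ lie in the span of $\{u^s:s\in S\}$, so this integral equals
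\[
w(y)\tau_x+e^{-2N}\int uP_N\dd\tau+\int uU\dd\tau\ge e^{-1.975N}-e^{-2N}-Ce^{-999N}.
\]
Letting $i\to\infty$, we conclude that $c_*(w')\le1.975/999<1/505$.
\end{proof}

\subsection{Auxiliary lemmas}

\begin{lemma}\label{lem:two}
(a) Every $\Delta=Q-Q'$ satisfies $W(\Delta)\le8\Lambda(\Delta)R_n$.

(b) Let $\|\tau\|\le1$ and define $\Delta^\tau=A\tau-(\int A\dd\tau)\delta_0$. Then $\Delta^\tau$ is a difference of two members of $\cP([0,1])$, its moments are $\Delta^\tau_j=\int u^jA\dd\tau$ for $j\ge1$, and
\[
W(\Delta^\tau)\le CR_n\Big\{1+\Big(n\sum_xp_x\tau_x^2\Big)^{1/2}\Big\}.
\]
\end{lemma}

\begin{proof}
(a) Since $\Lambda\ge1$, both $Q_0=(\delta_1+Q')/2$ and $Q_1=Q_0+\Delta/(2\Lambda)$ are probability measures. As $h_{Q_0}(x)\ge p_x/2$, we have $\chi^2(h_{Q_1}\Vert h_{Q_0})\le1/(2n)$. The total variation distance between the two laws of the sample is therefore at most $\frac12(e^{1/2}-1)^{1/2}<1/2$. Le Cam's two-point inequality gives
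\[
R_n\ge\frac14W(Q_1-Q_0)=\frac{W(\Delta)}{8\Lambda}.
\]

(b) The measure $\Delta^\tau$ has mass zero and norm at most two. Its positive and negative parts thus have a common mass of at most one. Adding the same multiple of $\delta_0$ to both turns them into probability measures. The formula for the moments is immediate. Also $h_{\Delta^\tau}(x)=p_x\tau_x$ for $x\ge1$, and $h_{\Delta^\tau}(0)=-\sum_{x\ge1}p_x\tau_x$. By the Cauchy--Schwarz inequality,
\[
\sum_x\frac{h_{\Delta^\tau}(x)^2}{p_x}\le\frac1{p_0}\sum_{x\ge1}p_x\tau_x^2.
\]
Now apply (a).
\end{proof}

\begin{lemma}\label{lem:coef}
Let $P(u)=\sum_{j=0}^Nc_ju^j$ have complex coefficients, with $N\ge1$.

(a) We have $|c_j|\le\frac{(2N)^{2j}}{(2j)!}\max_{[0,1]}|P|$. The factor is at most $e^{2N}$, and for $j\ge1$ it is at most $(eN/j)^{2j}$.

(b) For $\eta\in(0,1)$, we have $|c_j|\le C_\eta^N\max_{[1-\eta,1]}|P|$.
\end{lemma}

\begin{proof}
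V.~A.~Markov's inequality \citep[Section 5.2]{Borwein95} states that a real polynomial of degree at most $N$, bounded by one on $[-1,1]$, has $j$th derivative bounded there by
\[
\prod_{i=0}^{j-1}\frac{N^2-i^2}{2i+1}.
\]
It extends to complex coefficients by rotating and taking real parts. Rescaling to $[0,1]$ and evaluating at zero gives (a).

For (b), apply (a) to $\tilde P(z)=P(1-\eta z)$ and expand $P(u)=\tilde P((1-u)/\eta)$. This gives the factor $(N+1)(2/\eta)^Ne^{2N}$.
\end{proof}

\begin{lemma}\label{lem:moments}
(a) For every 1-Lipschitz $\ell$ and every $j\ge1$, $\sup_u|\ell_\sigma^{(j)}(u)|\le\sigma^{1-j}\sqrt{j!}$. Moreover, for every $t>0$,
\[
t^{-1}e^{-\sigma^2t^2/2}|\hat\Delta(t)|\le W(\Delta)\le\sum_{j\ge1}\frac{\sigma^{1-j}|\Delta_j|}{\sqrt{j!}}.
\]

(b) For every $\epsilon\in(0,1)$,
\[
W(\Delta)\le C_\epsilon D(\Delta)^{1-\epsilon}\qquad\text{and}\qquad D(\Delta)\le C_\epsilon W(\Delta)^{1-\epsilon}.
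\]
\end{lemma}

\begin{proof}
(a) We have $\ell_\sigma^{(j)}=\ell'*\varphi_\sigma^{(j-1)}$. If $Z$ is standard normal and $\mathrm{He}_{j-1}$ is the Hermite polynomial, then
\[
\|\varphi_\sigma^{(j-1)}\|_{L^1}=\sigma^{1-j}\E|\mathrm{He}_{j-1}(Z)|\le\sigma^{1-j}\sqrt{(j-1)!}.
\]
This proves the derivative bound, which shows that the Taylor series of $\ell_\sigma$ at zero converges to $\ell_\sigma$ uniformly on $[0,1]$. Integrating the series against $\Delta$ gives the upper bound on $W(\Delta)$. For the lower bound, take $\ell(u)=t^{-1}\cos(tu+\psi)$ and optimize over $\psi$.

(b) The first inequality follows from (a), since $|\Delta_j|/\sqrt{j!}\le D(\Delta)^{1-\epsilon}(j!)^{-\epsilon/2}$.

For the second, fix an integer $m\ge1$ and let $P(z)=\sum_{j\le m}\Delta_j(\ii\sqrt m\,z)^j/j!$. For $z\in[0,1]$, Taylor's theorem and (a) give
\[
|P(z)|\le|\hat\Delta(\sqrt m\,z)|+\frac{2m^{(m+1)/2}}{(m+1)!}\le C^m\big\{W(\Delta)+m^{-m/2}\big\}.
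\]
For $j\le m$, Lemma \ref{lem:coef}(a) shows that
\[
\frac{|\Delta_j|}{\sqrt{j!}}\le\frac{|\Delta_j|m^{j/2}}{j!}\le e^{2m}\max_{[0,1]}|P|.
\]
For $j>m$, we have $|\Delta_j|/\sqrt{j!}\le(e/m)^{m/2}$. Hence
\[
D(\Delta)\le C^m\big\{W(\Delta)+m^{-m/2}\big\}\qquad\text{for all }m\ge1.
\]
If $W(\Delta)=0$, let $m\to\infty$. Otherwise take the least $m$ with $m^{-m/2}\le W(\Delta)$. With the convention $0^0=1$,
\[
C^m\le C_\epsilon(m-1)^{\epsilon(m-1)/2}\le C_\epsilon W(\Delta)^{-\epsilon},
\]
and the claim follows.
\end{proof}

\end{document}
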